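# An Explicit Partial Concept Class with No Small Disambiguation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Hanneke, Holzman, and Moran (2021) proved that a partial concept class can have VC dimension 1 even though all its disambiguations have infinite VC dimension. In full, their theorem is a counting statement: there is a class of VC dimension 1 on $n$ points whose disambiguations all need $n^{(\log n)^{1-o(1)}}$ concepts. The earlier proofs of this count pass through unambiguous DNFs and a query-to-communication lifting theorem.

We give a direct proof of about one page. The class is defined by prefixes of binary words, and its analysis uses a coin-tossing estimate and the Cauchy–Schwarz inequality. The proof yields the optimal bound $n^{\Omega(\log n)}$, which Pabbaraju (2026) first obtained by a spectral lifting argument.

## 1 Introduction

A learner is often promised something about its data, for instance that no example falls close to the decision boundary. Alon, Hanneke, Holzman, and Moran (2021) model such promises by *partial concepts* $h\colon\mathcal X\to\{0,1,\star\}$. The value $\star$ marks the points that cannot occur when $h$ is the target, and the remaining points form the *support* of $h$.

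One may try to return to the classical theory by filling in the stars. A total concept $g\colon\mathcal X\to\{0,1\}$ *extends* $h$ if the two agree on the support of $h$. For concepts of finite support, which are the only ones we construct, a *disambiguation* of a class is a total class containing an extension of each of its concepts. Attias, Kontorovich, and Mansour (2019) asked whether a class can be disambiguated with little increase in VC dimension.

Theorem 11 of Alon et al. gives a strong negative answer, and their Theorem 1 and their main impossibility results are derived from it. Their proof is a short reduction to a difficult theorem of Balodis, Ben-David, Göös, Jain, and Kothari (2021). Our aim is to prove the whole of Theorem 11 from first principles.

**First Differences.** Say that two partial concepts *conflict* at a point if one labels it $0$ and the other labels it $1$. If no two concepts of a class conflict at more than one point, then its VC dimension is at most 1.

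We obtain this property from a tournament among $k$ players. A concept is indexed by an array holding a binary word $x_{ij}$ for each ordered pair of distinct players. When two arrays are compared, player $i$ beats player $j$ if the arrays differ earlier in the word $(i,j)$ than in the word $(j,i)$. At most one player beats everybody. The domain will consist of the $2^{O(k)}$ short records of such a victory.

A set of concepts with a common extension has no conflicts, so it must deny a short victory to every player. Denying one player leaves at most a $2^{-k}$ fraction of the arrays. Since each word concerns only two players, denying all of them leaves at most a $2^{-k^2/2}$ fraction.

## 2 Results

We write $\mathsf{VC}$, $\mathsf{LD}$, and $\mathrm{TD}$ for the VC, Littlestone, and threshold dimensions, which are defined in Appendix A. Logarithms have base 2. The class is described in Section 3 and analyzed in Appendix B.

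### 2.1 Disambiguations

**Theorem 1 (No Small Disambiguation).** *For every $n\in\mathbb N$ there is a class $\mathbb H_n\subseteq\{0,1,\star\}^{[n]}$ with $\mathsf{VC}(\mathbb H_n)=1$ and $\mathrm{TD}(\mathbb H_n)\le2$ whose disambiguations $\bar{\mathbb H}$ all satisfy*

$$|\bar{\mathbb H}|\ \ge\ 2^{\lfloor(\log n)/16\rfloor^2/2}=n^{\Omega(\log n)}\qquad\text{and}\qquad \mathsf{LD}(\bar{\mathbb H})\ge\mathsf{VC}(\bar{\mathbb H})=\Omega(\log n).$$

*Every infinite domain carries a class $\mathbb H_\infty$ with $\mathsf{VC}(\mathbb H_\infty)=1$ and $\mathrm{TD}(\mathbb H_\infty)\le2$ whose disambiguations all have infinite VC and Littlestone dimensions. In each of these classes, two concepts conflict at no more than one point.*

This contains Theorems 1 and 11 of Alon et al., with $\Omega(\log n)$ in place of $(\log n)^{1-o(1)}$. By their Theorem 12, the size bound is optimal up to the constant in the exponent.

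The last assertion implies that any two points carry at most two binary patterns. This is the additional property that Alon et al. use to show that empirical risk minimization fails, so that argument applies to our class unchanged.

### 2.2 Sample Compression and Biclique Partitions

The size bound carries more information than the bound on the VC dimension. The following two consequences depend on it. Both are known from Pabbaraju (2026), and Appendix C gives the short deductions.

**Corollary 2 (Compression Needs Logarithmic Size).** *Every sample compression scheme for $\mathbb H_\infty$ has size $\Omega(\log n)$ on samples of length $n$.*

**Corollary 3 (The Alon–Saks–Seymour Problem).** *For every $k\ge2$ there is an explicit graph of chromatic number at least $2^{k^2/2}$ whose edges can be partitioned into at most $2^{16k}$ complete bipartite graphs.*

Corollary 3 implies the graph-theoretic result that the original proof takes as its input.

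## 3 The Example

Fix $k\ge2$ and put $m=5k$. For a nonempty binary word $u$, let $u'$ be $u$ with its last bit flipped.

**The Points.** For $i\in[k]$, a *point of type $i$* is a tuple $p=\bigl(i,(u_j,v_j)_{j\in[k]\setminus\{i\}}\bigr)$, where the $u_j,v_j$ are binary words with

$$|u_j|=|v_j|\ge1\quad\text{for all }j\ne i,\qquad\qquad \sum_{j\ne i}|u_j|\le m.$$

As a normalization, we require the word $u_j$ with the smallest index $j$ to end in $0$. Let $P_k$ be the set of all points.

There are $k$ types. The lengths are determined by their partial sums, which form a subset of $[m]$, and the words contain at most $2m$ bits in total. Hence

$$|P_k|\le k\cdot2^m\cdot2^{2m}\le2^{16k}.\tag{1}$$

**The Concepts.** Let $V_k$ be the set of arrays $x=(x_{ij})$, indexed by ordered pairs of distinct $i,j\in[k]$, with entries $x_{ij}\in\{0,1\}^m$. *Row $i$* of $x$ is $(x_{ij})_{j\ne i}$, and *column $i$* is $(x_{ji})_{j\ne i}$. Each array defines a partial concept on $P_k$:

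$$h_x\bigl(i,(u_j,v_j)_{j\ne i}\bigr)=\begin{cases}0&\text{if, for all }j\ne i,\ x_{ij}\text{ begins with }u_j\text{ and }x_{ji}\text{ begins with }v_j,\\ 1&\text{if, for all }j\ne i,\ x_{ij}\text{ begins with }u_j'\text{ and }x_{ji}\text{ begins with }v_j,\\ \star&\text{otherwise.}\end{cases}$$

The class is $\{h_x:x\in V_k\}$.

**The Winner.** For $x,y\in V_k$, let $t_{ij}=t_{ij}(x,y)\in[m]$ be the first position at which $x_{ij}$ and $y_{ij}$ differ, and set $t_{ij}=\infty$ if they are equal. Say that $i$ *wins* the pair $(x,y)$ if

$$t_{ij}<t_{ji}\quad\text{for all }j\ne i,\qquad\text{and}\qquad\sum_{j\ne i}t_{ij}\le m.\tag{2}$$

## 4 Connections to Other Proofs in the Literature

### 4.1 Proofs Through Lifting

The original proof rests on the work of Göös (2015), Ben-David, Hatami, and Tal (2017), and Balodis et al. (2021). One builds an unambiguous DNF with large certificate complexity, applies the lifting theorem of Göös, Lovett, Meka, Watson, and Zuckerman (2016), and converts the resulting communication problem into a graph. Alon et al. then turn the graph into a partial class. We keep two of their observations: unique conflicts bound $\mathsf{VC}$ and $\mathrm{TD}$, and a disjoint union gives the infinite example.

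The closest work to ours is Pabbaraju (2026). His DNF has $k$ blocks of variables. Two blocks are compared by hashing their variables at random and asking which block has the earlier $1$. A tail estimate and a union bound give hash functions for which all terms are short. He lifts this DNF with a gadget on $\mathbb Z_8$ and bounds the density of independent sets through the least eigenvalue of a sum of Kronecker products. That step requires estimates on elementary symmetric polynomials, which he identifies as the most technical part of his paper.

The comparison by earliest position, whose total cost is linear in $k$, is thus Pabbaraju's idea, and his proof also proceeds by a density bound. The fact that at most one player beats all the others is likewise what drives the sink function of Chattopadhyay, Mande, and Sherif (2019).

What we add is to give every ordered pair of players its own independent word and to compare two arrays directly. One can then freeze a player's column while its row stays uniformly random, and each word affects only two players. These two facts take the place of the random hashing, the lifting step, and the eigenvalue estimates. Pabbaraju's graphs are smaller than ours, with $2^{O(k^2)}$ rather than $2^{O(k^3)}$ vertices, but that parameter plays no role in Theorem 1.

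### 4.2 Classes of Bounded Littlestone Dimension

Cheung, Hatami, Hatami, and Hosseini (2023) found a class of Littlestone dimension at most 2 with no disambiguation of finite VC dimension. Two later proofs reach Littlestone dimension 1 and avoid lifting. Bourneuf, Kiladjian, and Thomassé (2026) use recent Ramsey theorems. Moran, Shlimovich, and Yan (2026) give an elementary argument that counts pairs of overlapping cliques in a random graph, and it forces VC dimension $\Omega(\log n)$ on $n$ points.

These results control the Littlestone dimension, which ours does not. For that very reason, they cannot give the size bound in Theorem 11. A class of Littlestone dimension $d$ has a compression scheme of size $d$, and on $n$ points it has a disambiguation with at most $(n+1)^d$ concepts (Alon et al., 2021; Cheung et al., 2023).

## Appendix A. Formal Definitions

Let $\mathbb H$ be a partial class. A finite sequence of examples in $\mathcal X\times\{0,1\}$ is *realizable* if some $h\in\mathbb H$ agrees with all of them.

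- $\mathsf{VC}(\mathbb H)$ is the supremum of the sizes of finite sets on which every binary labeling is realizable. Such sets are called *shattered*.
- $\mathsf{LD}(\mathbb H)$ is the supremum of the depths of complete binary trees in which every root-to-leaf path is realizable. Here each internal node carries a point, and its two outgoing edges carry the labels $0$ and $1$. Assigning one point of a shattered set to each level shows that $\mathsf{LD}\ge\mathsf{VC}$.
- $\mathrm{TD}(\mathbb H)$ is the supremum of those $d$ for which some points $p_1,\dots,p_d$ and some $h_1,\dots,h_d\in\mathbb H$ satisfy $h_a(p_b)=\mathbf 1[a\le b]$.

Alon et al. call a total class a *disambiguation* of $\mathbb H$ if it realizes every finite sequence that $\mathbb H$ does, and a *strong disambiguation* if it contains an extension of every $h\in\mathbb H$. For finite supports the two notions coincide.

A *sample compression scheme* maps each realizable sample to a message, consisting of a sequence of its examples and a string of bits. From the message alone it reconstructs a total concept that agrees with the sample. Its *size* on samples of length $n$ is the largest total number of examples and bits in their messages.

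The only result we use without proof is the Sauer–Shelah–Perles lemma (Sauer, 1972): a total class of VC dimension $d$ on $n$ points has at most $\sum_{s\le d}\binom ns\le(n+1)^d$ concepts. It is not needed for the size bound.

## Appendix B. Proof of the Disambiguation Theorem

We use the notation of Section 3.

**Lemma 4 (Unique Conflicts).** *The concepts $h_x$ and $h_y$ conflict at a point of type $i$ if and only if $i$ wins $(x,y)$. They conflict at no more than one point of $P_k$.*

**Proof.** Suppose they conflict at $p=(i,(u_j,v_j)_{j\ne i})$. For each $j\ne i$, one of $x_{ij},y_{ij}$ begins with $u_j$ and the other with $u'_j$, while both $x_{ji},y_{ji}$ begin with $v_j$. Thus $t_{ij}=|u_j|=|v_j|<t_{ji}$ and $\sum_{j\ne i}t_{ij}\le m$, so $i$ wins.

Conversely, suppose $i$ wins. Let $v_j$ be the common prefix of length $t_{ij}$ of $x_{ji}$ and $y_{ji}$. Take the $u_j$ to be the prefixes of length $t_{ij}$ of the words $x_{ij}$, or else take them all from the words $y_{ij}$. The two choices differ exactly in the last bit of every $u_j$, so exactly one of them is normalized. That choice gives a point of type $i$ at which $h_x$ and $h_y$ conflict. By the first paragraph, every conflict of type $i$ has this form, so there is only one.

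Finally, two distinct indices $i,j$ cannot both win, as that would give $t_{ij}<t_{ji}<t_{ij}$. ∎

The next lemma is a special case of Shearer's inequality (Chung, Graham, Frankl, and Shearer, 1986), in the form given by Finner (1992). We include the standard proof.

**Lemma 5.** *Let $E_1,\dots,E_k$, with $k\ge2$, be events determined by finitely many independent random variables with finite ranges. If each variable affects at most two of the events, then $\Pr\bigl[\bigcap_iE_i\bigr]\le\prod_i\Pr[E_i]^{1/2}$.*

**Proof.** We show that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$ for any nonnegative functions $f_1,\dots,f_k$ such that each variable affects at most two of them. The lemma is the case of indicators.

Induct on the number of variables. If there are none, equality holds. Otherwise pick a variable $z$ and indices $a\ne b$ such that no function other than $f_a,f_b$ depends on $z$. By Cauchy–Schwarz,

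$$\mathbb E_z[f_af_b]\le(\mathbb E_zf_a^2)^{1/2}\,(\mathbb E_zf_b^2)^{1/2}.$$

Replace $f_a$ and $f_b$ by these two factors. This eliminates $z$ and creates no new dependence. In the desired inequality, the left side does not decrease and the right side is unchanged, so the induction hypothesis finishes the proof. ∎

**Lemma 6 (A Total Concept Extends Few Concepts).** *For every $g\colon P_k\to\{0,1\}$ and a uniformly random $x\in V_k$,*

$$\Pr[\,g\text{ extends }h_x\,]\le2^{-k^2/2}.$$

**Proof.** Let $E_i$ be the set of arrays $x$ such that $h_x(p)\in\{g(p),\star\}$ for every point $p$ of type $i$. Then $g$ extends $h_x$ exactly when $x\in\bigcap_iE_i$. The event $E_i$ depends only on row $i$ and column $i$, so the entry $x_{ij}$ affects only $E_i$ and $E_j$. By Lemma 5, it suffices to prove $\Pr[E_i]\le2^{-k}$.

Condition on column $i$. If no member of $E_i$ has this column, the conditional probability is $0$. Otherwise fix one such member $y$, and consider any $x\in E_i$ with the same column. At points of type $i$, both $h_x$ and $h_y$ agree with $g$ wherever they are defined, so they do not conflict there. By Lemma 4, $i$ does not win $(x,y)$. But the columns are equal, so $t_{ji}=\infty$ for every $j\ne i$. By (2), we must therefore have

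$$\sum_{j\ne i}t_{ij}(x,y)>m.\tag{3}$$

Under the conditioning, the $k-1$ bitwise differences $x_{ij}\oplus y_{ij}$ are independent uniform words in $\{0,1\}^m$. Read them one after another, leaving each word as soon as a $1$ appears. If (3) holds, we read $m$ bits and see fewer than $k-1$ ones. Each string of $m$ bits with fewer than $k-1$ ones is read with probability $2^{-m}$. Since $m=5k$, the conditional probability of (3) is at most

$$2^{-m}\sum_{s<k}\binom ms\ \le\ 2^{-m}\sum_{s=0}^m\binom ms2^{k-s}\ =\ 2^k\Bigl(\frac34\Bigr)^{5k}\ =\ \Bigl(\frac{243}{512}\Bigr)^k\ <\ 2^{-k}.$$

Averaging over column $i$ gives $\Pr[E_i]\le2^{-k}$. ∎

**Proof of Theorem 1.** Put $k=\lfloor(\log n)/16\rfloor$. If $k\ge2$, use (1) to identify $P_k$ with a subset of $[n]$, and let $\mathbb H_n=\{h_x:x\in V_k\}$, with the value $\star$ outside $P_k$. By Lemma 6, at least $2^{k^2/2}$ total concepts are needed to extend all the $h_x$. If $k\le1$, let $\mathbb H_n$ consist of the two concepts with support $\{1\}$, which need $2\ge2^{k^2/2}$ total concepts. By the Sauer–Shelah–Perles lemma, every disambiguation of $\mathbb H_n$ has VC dimension at least

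$$\frac{k^2}{2\log(n+1)}=\Omega(\log n).$$

Given an infinite domain, choose disjoint subsets $\mathcal X_n$ of size $n$. Place a copy of $\mathbb H_n$ on $\mathcal X_n$, undefined elsewhere, and let $\mathbb H_\infty$ be the union of the copies. A disambiguation of $\mathbb H_\infty$ restricts to a disambiguation of every $\mathbb H_n$. Its VC dimension, and hence its Littlestone dimension, is therefore infinite.

It remains to check the dimensions of the partial classes. Concepts from different copies never conflict, so by Lemma 4 no two concepts in any of these classes conflict twice. In particular, the patterns $00$ and $11$ are never both realized on two distinct points. This gives $\mathsf{VC}\le1$. It also gives $\mathrm{TD}\le2$, because three thresholds $h_1,h_2,h_3$ would realize $11,01,00$ on $(p_1,p_2)$. Finally, each class has a conflict, since otherwise a single total concept would disambiguate it. Thus $\mathsf{VC}=1$. ∎

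## Appendix C. Proofs of the Corollaries

**Proof of Corollary 2.** Suppose a scheme has size $s$ on samples of length $n$. For each concept with nonempty support in the copy of $\mathbb H_n$, list its labeled support as a sample of length $n$, repeating examples if necessary. The resulting messages are words of length at most $s$ over an alphabet of $2n$ examples and $2$ bits, so there are at most $(2n+3)^s$ of them. Their reconstructions disambiguate $\mathbb H_n$. By Theorem 1, $(2n+3)^s\ge n^{\Omega(\log n)}$, which gives $s=\Omega(\log n)$. ∎

**Proof of Corollary 3.** Join $x,y\in V_k$ when some index wins $(x,y)$. By Lemma 4, the complete bipartite graphs with sides $\{x:h_x(p)=0\}$ and $\{y:h_y(p)=1\}$, for $p\in P_k$, partition the edges. By (1), there are at most $2^{16k}$ of them. The concepts indexed by an independent set have no conflicts, so they have a common extension. By Lemma 6, every independent set thus contains at most a $2^{-k^2/2}$ fraction of the vertices, and at least $2^{k^2/2}$ colors are needed. ∎
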